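# Three birds, and the price of the stone: Tight trade-offs between cost, degree and bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravi, Marathe, Ravi, Rosenkrantz and Hunt studied simple $k$-edge-connected spanning networks of maximum degree $b$ under the triangle inequality. They approximated the total cost and the bottleneck cost simultaneously, each within $O(k)$. We determine how far such a guarantee can be improved. Let

$$\Lambda=\Big(\varepsilon+\frac{b-k}{k}+\frac1{\sqrt k}\Big)^{-1}.$$

For all $k\ge400$, $b\ge k$ and $\varepsilon\ge0$, we construct points on a line for which every network with bottleneck within $1+\varepsilon$ of optimal costs at least $\Lambda/10$ times the minimum. For sufficiently large $k$ and all $b\ge k+1$, we prove a matching upper bound of $O(1+\Lambda)$ in every metric. In particular, for large $k$ and degree $k+1$, an optimal bottleneck raises the cost by a factor of $\Theta(\sqrt k)$ in the worst case. For large $k$ we also obtain a polynomial-time algorithm with degree $k+1$ whose cost and bottleneck ratios are absolute constants.

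## 1 Introduction

### 1.1 Motivation

A network that must survive link failures can be judged by its total cost, by its maximum degree, and by its *bottleneck*, the cost of its most expensive edge. Ravi, Marathe, Ravi, Rosenkrantz and Hunt [13] showed that under the triangle inequality one network can do reasonably well on all three. For edge-connectivity $k$ and a given degree bound, their Theorem 1.8 gives cost ratio $4(k+2)$ and bottleneck ratio $4k$. Each ratio is measured against the optimum for that objective alone. They asked what trade-offs exist between the ratios for different objectives.

We answer this question, up to constant factors, for large $k$ and degree bounds above $k$. Neither ratio has to grow with $k$. However, if the bottleneck and the degree are both pushed toward their minimum values, the cost must rise.

An *instance* is a set $V$ of $n\ge k+1$ nodes with nonnegative symmetric costs $c$ obeying the triangle inequality. A *$(k,b)$-network* is a simple $k$-edge-connected graph on $V$ with maximum degree at most $b$. We write $OPT$ for the minimum cost of such a graph when there is no degree bound. The quantity $\Lambda$ is as in the abstract, and lies within a factor of three of

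$$\min\{1/\varepsilon,\ k/(b-k),\ \sqrt k\}.$$

### 1.2 A lower bound on the line

**Theorem 1.1** *Let $k\ge400$, $b\ge k$ and $\varepsilon\ge0$. There is an instance of points on the real line that admits $(k,b)$-networks and has the following property. Every $(k,b)$-network whose bottleneck is at most $1+\varepsilon$ times the minimum costs at least $\Lambda/10$ times as much as the cheapest $(k,b)$-network.*

This bound needs no complexity assumption. For example, a cost ratio of $\Omega(\sqrt k)$ is unavoidable even with degree $k+\sqrt k$ and bottleneck ratio $1+1/\sqrt k$.

### 1.3 A matching upper bound

**Theorem 1.2** *There are an absolute constant $k_0$ and a polynomial-time algorithm with the following guarantee. Given $k\ge k_0$, $b\ge k+1$, $\varepsilon\ge0$ and a $(k,b)$-network of bottleneck $B$, it outputs a $(k,b)$-network of bottleneck at most $(1+\varepsilon)B$ and cost $O(1+\Lambda)\cdot OPT$.*

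All hidden constants in this paper are absolute. Applying the theorem to a network of minimum bottleneck gives an existence result that matches Theorem 1.1.

**Corollary 1.3** *For $k\ge k_0$, $b\ge k+1$ and $\varepsilon\ge0$, requiring the bottleneck of a $(k,b)$-network to be within $1+\varepsilon$ of optimal raises the minimum cost by a worst-case factor of $\Theta(1+\Lambda)$.*

### 1.4 An application: ratios independent of the connectivity

**Theorem 1.4** *For $k\ge k_0$, one can find in polynomial time a $(k,k+1)$-network of cost $O(OPT)$ whose bottleneck is at most $15$ times that of any simple $k$-edge-connected spanning subgraph.*

Section 2 reviews earlier work. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.4, respectively.

## 2 Related work

### 2.1 Several objectives at once

The closest result is Theorem 1.8 of [13]. We know of no earlier lower bound for its three objectives that grows with $k$. Khuller, Raghavachari and Young [6] found a trade-off of the form $(1+\varepsilon,\Theta(1/\varepsilon))$ for a different pair of objectives, the root distances and the weight of a spanning tree.

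### 2.2 Cost and degree

For metric costs, Chan, Fung, Lau and Yung [1] give a $(2+1/k)$-approximation for degree-bounded $k$-edge-connected networks. That guarantee does not concern the bottleneck.

For general costs, additive degree guarantees are known for spanning trees [14] and for survivable networks [8, 9]. Building on Hershkowitz, Klein and Zenklusen [5], Kumar and Swamy [7] obtain cost at most the optimum with additive constant losses in connectivity and degree.

Algorithms for general costs can respect a bottleneck bound by discarding the long edges. Their cost is then compared with the best network made of short edges. Corollary 1.3 determines how far that benchmark can be from the one used in [13].

### 2.3 Borrowed techniques

Raising connectivity by degree-preserving edge swaps goes back to Edmonds [3]. Lemma 4.1 is a greedy clustering in the style of Mettu and Plaxton [11]. Lemma 4.2 adapts the random out-contraction argument of Ghaffari, Nowicki and Thorup [4].

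## 3 The lower bound

### 3.1 Background

The *leak* of a node set $W$ is the largest number of neighbors that a node of $W$ has outside $W$. In a simple graph of minimum degree at least $k$, a *core* is a nonempty set of leak at most $k/10$. Throughout, $k\ge400$.

**Fact 3.1** (Mader [10]) *A simple graph of minimum degree $j\ge1$ has an edge whose ends are joined by $j$ edge-disjoint paths.*

**Lemma 3.2** (Repair) *Let $F$ be a simple graph of minimum degree at least $k$. Suppose that contracting certain disjoint cores makes $F$ $k$-edge-connected. Then in polynomial time we can turn $F$ into a simple $k$-edge-connected graph with the same degrees, changing only edges that lie inside these cores.*

**Proof:** Suppose that a minimum cut has $\lambda<k$ edges. Neither side is a single node. Hence every node has at most half of its edges in the cut, since otherwise moving it would give a smaller cut.

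The cut splits some core into nonempty parts $W_1,W_2$. Each node of $W_i$ has at least $k/2-k/10$ neighbors in $W_i$, so $|W_i|>0.4k$. Fewer than 20 nodes of $W_i$ have $k/20$ or more cut edges. Deleting them leaves a nonempty set $U_i$ that induces minimum degree at least $k-k/10-k/20-20\ge0.8k$.

By Fact 3.1, some edge $xx'$ has its ends joined by at least $0.8k$ edge-disjoint paths within $U_1$. Delete from $U_2$ the neighbors of $x$ and $x'$, of which there are fewer than $k/10$. The remainder contains an edge $yy'$ whose ends are joined by at least $0.7k$ edge-disjoint paths within $U_2$. Replace $xx',yy'$ by $xy,x'y'$.

This swap preserves simplicity, degrees, leaks and the contracted graph. Our cut gains two edges. A cut can lose edges only if it separates both $x$ from $x'$ and $y$ from $y'$. Such a cut had at least $1.5k$ edges and loses at most two.

If $\lambda=0$, the number of components therefore falls. If $\lambda>0$, the number of cuts of size $\lambda$ falls, and this number is at most $\binom n2$ [2]. So at most $kn^2$ swaps suffice. □

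**Lemma 3.3** (Linking) *Given two disjoint cores, we can add $k$ or $k+1$ edges between them and delete some edges inside them, preserving simplicity and all degrees. Each leak grows by at most 4.*

**Proof:** Perform $\lceil k/2\rceil$ swaps. Each replaces an edge $xx'$ of the first core and an edge $yy'$ of the second by $xy,x'y'$. Avoid nodes that have already been used four times; each core has at most $(k+1)/4$ of them. When choosing $yy'$, also avoid the at most $2(k/10+4)$ neighbors of $x$ and $x'$ in the second core.

Fewer than $k/2$ nodes of a core are excluded, and each core induces minimum degree at least $0.9k-4$. So suitable edges always exist. □

### 3.2 Proof of Theorem 1.1

#### 3.2.1 Overview

The example alternates clusters of about $k-\sqrt k$ points with clusters of about $\sqrt k$ points. A large cluster needs about $k^{3/2}$ outside edges to reach degree $k$. It can get them cheaply from a small cluster just to its left.

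The first large cluster has nothing on its left. Under the bottleneck restriction, it must use up the degrees of the small cluster far to its right. The second large cluster is then in the same position, and the shortage travels down the line. Slightly longer edges would allow it to be absorbed at once.

#### 3.2.2 The instance

If $\Lambda\le10$, any $k+1$ points will do, so assume $\Lambda>10$. Let $p$ be the least even integer with $p\ge\sqrt k+1$, and put

$$d=b-k,\qquad a=k+1-p,\qquad \delta=\varepsilon+1/\sqrt k,\qquad L=\lfloor a/(d+p)\rfloor .$$

Then $\delta<0.1$ and $d<0.1k$. Also $p\le1.15\sqrt k$, $p+8\le k/10$ and $a\ge0.9k$. It follows that $L\ge4$ and $L\ge0.72k/(d+p)$.

The points are as follows.

- For $0\le i\le L$, a cluster $A_i$ lies at coordinate $i(1+\delta)$. It has $a$ points, except that $A_L$ has $k+1$.
- For $1\le i\le L$, a cluster $P_i$ of $p$ points lies at coordinate $i(1+\delta)-\delta$.

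Thus $P_i$ is at distance 1 from $A_{i-1}$ and at distance $\delta$ from $A_i$.

#### 3.2.3 Comparing the networks

**Claim 3.4** *There is a $(k,k)$-network of bottleneck at most 1.*

**Proof:** Put complete graphs on the sets $A_{i-1}\cup P_i$ for $1\le i\le L$, and on $A_L$. Each of these sets has $k+1$ nodes.

For each $i$, fix an injection $\phi:P_i\to A_i$. For every pair $\{x,y\}\subseteq P_i$, replace the edges $xy$ and $\phi(x)\phi(y)$ by $x\phi(y)$ and $y\phi(x)$. The graph stays simple and $k$-regular. Each of our sets has leak at most $p-1$, and consecutive sets are joined by $p(p-1)\ge k$ edges. Apply Lemma 3.2. □

**Claim 3.5** *There is a $(k,k)$-network of cost at most $pa\,(1.1+1.2L\delta+1.4L/p)$.*

**Proof:** Put a complete graph on $A_0$ and a $k$-regular graph on each $C_i=P_i\cup A_i$. For $i=L$, such a graph exists because $k(k+1+p)$ is even.

Number the points of $A_0$, and those of $A_1$, modulo $a$. For each $j\in A_0$ and $1\le s\le p/2$, delete the edge $\{j-s,j+s\}$ of $A_1$ and join $j$ to both its ends. The deleted edges are distinct because $p<a/2$. The graph is now $k$-regular, with $pa\ge k$ edges between $A_0$ and $C_1$.

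Link $C_i$ with $C_{i+1}$ for $1\le i<L$, using Lemma 3.3. All leaks stay at most $p+8$, so Lemma 3.2 applies to the cores $A_0,C_1,\dots,C_L$.

The edges inside each $C_i$ cost at most $pk\delta$. Hence the total cost is at most

$$pa(1+\delta)+Lpk\delta+L(k+1)(1+2\delta).$$

The claim follows from $\delta<0.1$ and $a\ge0.9k$. □

**Claim 3.6** *Every $(k,b)$-network of bottleneck at most $1+\varepsilon$ costs at least $paL/2$.*

**Proof:** Let $f_i$ count the edges between $A_{i-1}$ and $P_i$, each of which costs 1. For $i<L$, every node of $A_i$ has at least $k-(a-1)=p$ neighbors outside $A_i$. Since $1+\varepsilon<1+\delta$, these lie in $P_i\cup P_{i+1}$, where $P_0=\emptyset$. In particular, $f_1\ge pa$.

For $1\le i<L$, at most $pb-f_i$ edges join $P_i$ to $A_i$. Therefore

$$f_{i+1}\ \ge\ pa-(pb-f_i)\ =\ f_i-p(d+p-1)\ \ge\ f_i-pa/L.$$

So $f_i\ge pa\,(1-(i-1)/L)$, and we sum over $1\le i\le L$. □

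By Claim 3.4, every network considered in the theorem is subject to Claim 3.6. The bound of Claim 3.5, divided by that of Claim 3.6, is

$$2\Big(\frac{1.1}{L}+1.2\delta+\frac{1.4}{p}\Big)\ \le\ 2\Big(\frac{1.6d}{k}+1.2\varepsilon+\frac{4.4}{\sqrt k}\Big)\ \le\ \frac{10}{\Lambda}.$$

This proves Theorem 1.1. □

## 4 The upper bound

### 4.1 Background

Fix a positive integer $t$. For a point $v$ of a finite metric space, let $r(v)$ be the least radius of a closed ball about $v$ that contains $t$ points, or $\infty$ if there is no such ball. Note that $r(w)\le r(v)+c(v,w)$.

**Lemma 4.1** (Gathering) *Given a cap $\sigma\in(0,\infty]$, we can find disjoint groups of at least $t$ points, each with a center $z$, such that:*

- *each member $v$ satisfies $c(v,z)\le2\min\{r(v),\sigma\}$;*
- *the group contains the ball of radius $r(z)$ about $z$;*
- *every point with finite $r(v)\le\sigma$ is in a group.*

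**Proof:** Scan the points with finite $r(v)\le\sigma$ in nondecreasing order of $r$. Make $v$ a center if no earlier center is within $2r(v)$. Then assign every point within $2\sigma$ of a center to a nearest center.

Two centers $z,z'$ are more than $2\max\{r(z),r(z')\}$ apart. So the whole ball of radius $r(z)$ about $z$ is assigned to $z$. The other properties are immediate. □

**Lemma 4.2** *Let $M$ be a loopless $k$-edge-connected multigraph with $m$ "big" nodes and $s$ "small" nodes, and with no parallel edges between small nodes. Call a cut* tight *if it has exactly $k$ edges and neither side is a single small node. Then at most $16(km+s(1+\ln k))$ edges lie in tight cuts.*

**Proof:** Cover these edges by $h$ tight cuts, each containing an edge that is in no earlier one. These cuts are linearly independent over $GF(2)$, and they cover at most $kh$ edges.

Let each small node independently pick a uniformly random incident edge. Fix a tight cut, and let $\tau_v$ be the fraction of the edges at a small node $v$ that lie in it. Then $\tau_v\le1/2$, since otherwise moving $v$ would give a cut of fewer than $k$ edges. Also $\sum_v\tau_v\le2$. So the cut avoids all picked edges with probability

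$$\prod_v(1-\tau_v)\ge\prod_v4^{-\tau_v}\ge1/16.$$

Those of our $h$ cuts that avoid the picked edges remain independent cuts after these edges are contracted. Hence $h/16$ is at most the expected number of components of the graph of picked edges.

A component with no big node contains a directed cycle of picks, possibly of length two. A small node lies on such a cycle of length $\ell$ with probability at most $1/k$, because the last pick must return to it. Since the cycles are disjoint, at most $s/k$ of them are longer than $k$. The expected number of components is therefore at most

$$m+\frac sk+\sum_{\ell=2}^k\frac{s}{k\ell}\ \le\ m+\frac{s(1+\ln k)}{k}.\qquad\square$$

### 4.2 Overview

We partition the nodes into *cells* of small diameter. An edge between two cells is a *crossing edge*. We show that a network with $R$ crossing edges can be rebuilt inside the cells so that it costs $O(OPT+R)$. A local search then makes $R$ small.

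Let $H_0$ be the input network. If $B=0$, we return it. Otherwise we scale the costs so that $B=1$. We put $d=b-k\ge1$ and $\eta=10^{-4}$, and we take $k_0\ge10^5$.

Cells will have diameter at most $25\rho$, and edges inside a cell are always allowed. The value of $\rho$ and the allowed crossing edges depend on the mode.

- In *exact mode*, $\rho=1/25$, and a crossing edge is allowed if it belongs to $H_0$. Every allowed edge costs at most 1.
- In *relaxed mode*, for $0<\varepsilon\le1$, we take $\rho=\varepsilon/50$. A crossing edge is allowed if $H_0$ has an edge between the same two cells. Every allowed edge costs at most $1+\varepsilon$.

### 4.3 The cells

The partition is built in three stages. Let $MST$ denote the cost of a minimum spanning tree of $V$.

**Blocks.** Apply Lemma 4.1 to $V$ with $t=\lceil(1-\eta)k\rceil$ and cap $\rho$. For the rest of Section 4, $r(v)$ refers to this application. Ungrouped nodes are *strays*. Split each group into *blocks* of at least $t$ and fewer than $2t$ nodes. The distance between two blocks is the distance between the centers of their groups. Let $\nu(A)$ be the smaller of $5\rho$ and the distance from block $A$ to the nearest other block.

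**Families.** Apply Lemma 4.1 to the blocks, with group size 2 and cap $5\rho$. Call the resulting groups *families*, and the ungrouped blocks *lonely*. List each family in order of distance from its center block, center first. Every block $A$ in a family then has a neighbor in this list within distance $4\nu(A)$. For the center this is its successor, and for any other block it is its predecessor.

**Cells.** Order the family centers along a path of length at most $2MST$, obtained by short-cutting a doubled spanning tree. Cut this path into at most $1+2MST/\rho$ runs, each of length at most $\rho$. The families of a run form a cell, and the concatenation of their lists is its *sequence*. Each lonely block and each stray is a cell by itself.

A cell has diameter at most $2(2\rho+10\rho)+\rho=25\rho$. Let $m$ be the number of cells. For a node set $S$, define

$$D(S)=|S|\max\{0,\,k+1-|S|\},\qquad\text{and put}\qquad \Phi=km+\sum_{\text{cells }Q}D(Q).$$

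**Lemma 4.3** *The following are all $O(OPT)$:*

- *(a) $k\sum_v r(v)$;*
- *(b) $k$ times the total length of the sequences;*
- *(c) $\sum_A D(A)\nu(A)$, summed over all blocks;*
- *(d) $\rho\Phi$.*

**Proof:** Fix a network of cost $OPT$. We have $k\cdot MST\le2\,OPT$ [13, Section 6.6]. Also $k\le OPT$, because two nodes at distance 1 are joined by $k$ edge-disjoint paths.

(a) Each node $v$ has at least $k-t+2\ge\eta k$ edges of cost at least $r(v)$.

(b) If there is a family, then there are at least two blocks, and a tour of the blocks shows that $\sum_A\nu(A)\le2MST$. The step to a non-center block $A$ has length at most $4\nu(A)$. Returning from the last block $A$ of a family to its center takes at most $2\nu(A)$. So the total length is at most $6\sum_A\nu(A)+2MST\le14MST$.

(c) Consider an edge $vw$ with $v\in A$ and $w\notin A$. If $w$ is in a block, then $\nu(A)\le2r(v)+c(v,w)+2r(w)$. If $w$ is a stray, then $\nu(A)\le5\rho<5r(w)$. In both cases $\nu(A)\le5r(v)+5c(v,w)$.

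Each $v\in A$ has at least $\max\{0,k+1-|A|\}$ such edges. Summing over exactly that many edges at each node bounds (c) by $5k\sum_v r(v)+10\,OPT$.

(d) There are at most $\sum_v r(v)/\rho$ strays, each with $D=k$. Lonely blocks are more than $5\rho$ apart, so they number $O(1+MST/\rho)$. They have $\nu=5\rho$, so (c) bounds their values of $D$. The other $O(1+MST/\rho)$ cells have at least $2t\ge k+1$ nodes, and hence $D=0$. □

### 4.4 Rebuilding the cells

**Lemma 4.4** *Let $H$ be an edge-minimal $(k,b)$-network of allowed edges, $R$ of which are crossing. In polynomial time we can find a simple graph $F$ with the same crossing edges and with all degrees in $[k,b]$, together with disjoint subsets of blocks, called* pieces*, such that:*

- *(i) each piece has leak at most $k/20$, and contracting the pieces makes $F$ $k$-edge-connected;*
- *(ii) the set $X$ of nodes outside the pieces has size $O(R/k)$;*
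- *(iii) every simple graph that differs from $F$ only inside pieces costs $O(OPT+R)$.*

**Proof:** Call a node *heavy* if it has more than $\eta k$ crossing edges. In particular, every stray is heavy. Call a block heavy if it contains more than $\eta k$ heavy nodes. Let $X_0$ consist of the heavy nodes and all nodes of heavy blocks. Call a cell $Q$ heavy if $|Q\cap X_0|>\eta|Q|$, and let $X$ consist of $X_0$ and all nodes of heavy cells.

There are at most $2R/(\eta k)$ heavy nodes, and each of the two enlargements multiplies the count by $O(1/\eta)$. This proves (ii).

The pieces are the nonempty sets $A\setminus X$, for blocks $A$. Each has between $(1-2\eta)k$ and $2k$ nodes.

**Construction.** Leave heavy cells and lonely blocks unchanged. A piece in a lonely block has leak at most $2\eta k$.

Any other cell $Q$ has at least two pieces. This is clear if $Q$ has no heavy block. If it has one, then $|Q|\ge t/\eta$, so $|Q\setminus X|>2k$. The pieces inherit the order of the sequence of $Q$. Put $W=Q\setminus X$ and proceed in four steps.

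*Step 1.* Delete all non-crossing edges with an end in $W$. If a node of $Q\cap X$ had $j$ neighbors in $W$, give it $\min\{j,k\}$ neighbors there, assigned in round-robin order. Each $w\in W$ now has $g(w)\le3\eta k$ edges, counting its crossing edges. Over all cells, $\sum_w g(w)\le2R+k|X|=O(R)$.

*Step 2.* Number the nodes of each piece $U$ cyclically. If $|U|\le k+1$, put a complete graph on $U$. Otherwise join each node $i$ to $i\pm1,\dots,i\pm\lceil k/2\rceil$. Then, for every $i$, delete its edges to $i+1,\dots,i+g(i)$.

All degrees in $U$ are now at most $k+1$, and each falls short of $k$ by at most $6\eta k$. The total shortfall in $U$ is at most $D(U)+\sum_{w\in U}g(w)$.

*Step 3.* The *partner* of a piece is the nearer of its neighbors in the sequence. While a node $v$ has degree below $k$, choose an edge $xy$ inside the partner of its piece, with neither end adjacent to $v$. Replace $xy$ by $vx,vy$. Avoid nodes that have already served as $x$ or $y$ at least $k/50$ times.

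This choice is always possible. A piece is the partner of at most two pieces, and each node needs at most $4\eta k$ operations. So at most $16\eta k^2$ operations take an edge from a given piece, and at most $1600\eta k=0.16k$ of its nodes reach the limit. Throughout, leaks are at most $11\eta k+k/50+1\le k/20-8$, and each piece induces minimum degree at least $0.9k$. An edge therefore remains after we exclude the nodes at the limit and the neighbors of $v$.

*Step 4.* All degrees in $W$ are now $k$ or $k+1$. Link consecutive pieces by Lemma 3.3. Leaks remain at most $k/20$.

**Connectivity.** Contract each nonempty set $Q\setminus X$. The graphs so obtained from $H$ and $F$ differ only in that some bundles of more than $k$ parallel edges are reduced to $k$. So both are $k$-edge-connected. A cut that splits some $Q\setminus X$ but splits no piece separates two linked pieces, and hence has at least $k$ edges. This proves (i).

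**Cost.** An edge $uv$ inside a block costs at most $2r(u)+2r(v)$. By Lemma 4.3(a), even complete graphs on all the pieces cost $O(OPT)$.

An edge $uv$ added in Step 3 or 4 costs at most $2r(u)+2r(v)$ plus the distance between the two blocks. Its ends have degree at most $k+1$, so the terms involving $r$ again total $O(OPT)$. For Step 4, the block distances total $O(OPT)$ by Lemma 4.3(b), since omitting heavy blocks does not lengthen a sequence.

In Step 3, the number of edges added for a piece $U=A\setminus X$ is at most its shortfall plus $|U|$. This is at most

$$D(A)+\Big(2k|A\cap X|+\sum_{w\in U}g(w)\Big)+2k.$$

We multiply each of the three terms by the distance to the partner, which is at most 1, and sum over the pieces.

- The last term contributes $O(OPT)$, by Lemma 4.3(b).
- The middle term contributes $O(R)$.
- If $A$ is not next to a heavy block in its sequence, its partner is within $4\nu(A)$. For these blocks the first term contributes $O(OPT)$, by Lemma 4.3(c). There are $O(|X|/k)$ other blocks, each with $D(A)=O(k^2)$, and they contribute $O(R)$.

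Every remaining edge costs at most 2. There are $R$ crossing edges, and at most $2k|X|$ non-crossing edges between $X$ and the pieces. Finally, $H$ is a union of $k$ forests, because $k$ successive maximal forests already form a $k$-edge-connected subgraph [12]. So at most $k|X|$ edges lie inside $X$. This proves (iii). □

### 4.5 The algorithm

Given $F$ and $X$, let $M$ be obtained from $F$ by contracting each nonempty set $Q\setminus X$ to a big node. The nodes of $X$ are its small nodes. By Lemma 4.4(i), $M$ is $k$-edge-connected, and each contracted set has leak at most $k/20$.

Let $\bar N(v)$ be the set of other nodes in the cell of $v$ that are not adjacent to $v$ in $F$. A node of degree above $k$ is *free*. A node $v$ of degree $k$ is free in the following cases:

- in exact mode, if $\bar N(v)$ contains a node of degree below $b$, or contains two adjacent nodes;
- in relaxed mode, if $\bar N(v)\ne\emptyset$.

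All other nodes are *blocked*. A crossing edge is *removable* if both its ends are free and it lies in no tight cut of $M$.

**Input:** A $(k,b)$-network $H_0$ of bottleneck 1, and a mode.
**Output:** A $(k,b)$-network of allowed edges.

1. Construct the cells and set $H:=H_0$.
2. Delete edges until $H$ is edge-minimal, and compute $F$ by Lemma 4.4.
3. If $F$ has a removable edge, obtain a new $H$ from Lemma 4.5 below and return to 2.
4. Apply Lemma 3.2 to $F$, with the pieces as cores, and output the result.

### 4.6 Performance guarantee

**Lemma 4.5** *If $F$ has a removable edge, we can find a $(k,b)$-network of allowed edges with one crossing edge fewer.*

**Proof:** Delete the edge. In turn, treat each end $v$ whose degree has become $k-1$ by one of two operations:

- add an edge $vx$, where $x\in\bar N(v)$ has degree below $b$;
- replace an edge $xy$ by $vx,vy$, where $x\in\bar N(v)$ and $y$ is not adjacent to $v$.

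In exact mode, freeness supplies an operation inside the cell of $v$. The two ends lie in different cells, so their operations do not interfere.

In relaxed mode, any $x\in\bar N(v)$ has degree at least $k$, and therefore has a neighbor $y$ not adjacent to $v$. The edges $xy$ and $vy$ have their ends in the same cells. So the second operation uses allowed edges and keeps the number of crossing edges unchanged.

All degrees are now in $[k,b]$, since $b\ge k+1$. Neither operation decreases any cut. If a cut of $M$ had exactly $k$ edges and contained the deleted edge, then one side was a single small node, whose degree is again at least $k$. Thus the contracted graph is still $k$-edge-connected.

Leaks have grown by at most 4, so Lemma 3.2 applies with the sets $Q\setminus X$ as cores. □

The algorithm therefore stops after at most $n^2$ rounds, each taking polynomial time. It remains to bound the final number of crossing edges.

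**Lemma 4.6** *Suppose that $F$ has no removable edge and $k_0$ is large enough. Then $R=O(\Phi)$ in relaxed mode. In exact mode $R=O(\alpha\Phi)$, where $\alpha=1+\min\{\sqrt k,\,k/d\}$.*

**Proof:** Write $e(v)$ for the number of crossing edges at $v$, and put $e(S)=\sum_{v\in S}e(v)$. Let $f$ count the crossing edges with two free ends. All of them lie in tight cuts, so Lemmas 4.2 and 4.4(ii) give

$$f=O\Big(\Phi+\frac{R\ln k}{k}\Big).\tag{1}$$

Every other crossing edge has a blocked end. Hence

$$R\le f+\sum_{v\text{ blocked}}e(v).\tag{2}$$

In relaxed mode, a blocked node has degree $k$ and is adjacent to the rest of its cell $Q$. So $e(v)=k+1-|Q|$, and $R\le f+\Phi$. For large $k$, (1) now gives $R=O(\Phi)$.

For exact mode, fix a cell $Q$ and let $T$ be its set of blocked nodes. For $v\in T$, the set $\bar N(v)$ is independent. Its nodes have degree $b>k$ and are therefore free. Consequently $T$ is a clique, and $|T|\le k+1$. Counting the neighbors of $v\in T$ gives

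$$e(v)=|\bar N(v)|+k+1-|Q|.\tag{3}$$

Let $q_Q$ be the maximum of $\min\{e(v),|\bar N(v)|\}$ over $v\in T$, or zero if $T$ is empty. By (3),

$$e(T)\le(k+1)q_Q+D(Q).\tag{4}$$

We next show that a large value of $q_Q$ forces a surplus of crossing edges at free nodes. For $x\in Q\setminus T$, let $j(x)$ count the nodes of $T$ not adjacent to $x$.

Suppose that $x\in\bar N(v)$ with $v\in T$. Since $\bar N(v)$ is independent, every neighbor of $x$ in $Q$ is a neighbor of $v$. The other $j(x)-1$ nodes of $T$ not adjacent to $x$ are also neighbors of $v$. Hence $(b-e(x))+(j(x)-1)\le k-e(v)$, that is,

$$e(x)\ge j(x)+d+e(v)-1.\tag{5}$$

Since $d\ge1$, it follows that $e(x)\ge j(x)$ for every $x\in Q\setminus T$. Moreover, by (3),

$$\sum_x j(x)=\sum_{v\in T}|\bar N(v)|\ge e(T)-D(Q).$$

Using the full strength of (5) for a node $v$ that attains $q_Q$, we obtain

$$e(Q\setminus T)-e(T)\ \ge\ q_Q(q_Q+d-1)-D(Q).$$

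Now sum over all cells. On the left, a crossing edge contributes 2 if both its ends are free, and at most 0 otherwise. Therefore

$$\sum_Q q_Q(q_Q+d-1)\le2f+\Phi.$$

Each summand is at least $dq_Q$ and at least $q_Q^2$. Since $q_Q\le\sqrt k+q_Q^2/\sqrt k$, this gives

$$\sum_Q q_Q\le\min\Big\{\frac{2f+\Phi}{d},\ \ m\sqrt k+\frac{2f+\Phi}{\sqrt k}\Big\}.$$

Together with (2), (4) and $km\le\Phi$, we get $R=O(\alpha(f+\Phi))$. By (1),

$$R=O(\alpha\Phi)+O\Big(\frac{\ln k}{\sqrt k}\Big)R.$$

For large enough $k_0$, the last term is at most $R/2$. □

By Lemma 4.4(iii), the output costs $O(OPT+R)$. By Lemmas 4.3(d) and 4.6, this is $O(\alpha\cdot OPT)$ in exact mode and $O(OPT/\varepsilon)$ in relaxed mode.

Run the exact mode. If $\varepsilon>0$, also run the relaxed mode with parameter $\min\{\varepsilon,1\}$, and return the cheaper network. Its cost is

$$O\big(1+\min\{\sqrt k,\ k/d,\ 1/\varepsilon\}\big)\cdot OPT=O(1+\Lambda)\cdot OPT.$$

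This proves Theorem 1.2. □

## 5 An application: Proof of Theorem 1.4

Let $B^*$ be the least bottleneck of a simple $k$-edge-connected spanning subgraph. We first build a $(k,k+1)$-network of bottleneck at most $14B^*$, ignoring its cost.

Apply Lemma 4.1 with $t=k+1$ and $\sigma=\infty$. Every node has $k$ others within $B^*$, so every node lies within $2B^*$ of its center. Put a complete graph on each group of size $k+1$, and a circulant of degree $2\lceil k/2\rceil$ on each larger group.

The edges of cost at most $B^*$ connect $V$. So a minimum spanning tree of the centers has edges of cost at most $5B^*$. Short-cut it in the manner of [13]: root the tree, join the children of each node in a path, and keep only the edge to the first child. The new tree has degree at most 3 and edges of cost at most $10B^*$.

Link the groups along this tree by Lemma 3.3. Leaks are at most 12, so Lemma 3.2 yields a $(k,k+1)$-network of bottleneck at most $14B^*$. Now apply Theorem 1.2 with $\varepsilon=1/14$, for which $\Lambda\le14$. □

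## 6 Conclusions and open problems

For large $k$ and $b>k$, the trade-off among the three objectives is now known up to constant factors. A constant cost ratio can be guaranteed exactly when the bottleneck excess $\varepsilon$ or the relative degree excess $(b-k)/k$ is bounded away from zero. The worst case already occurs on a line.

Our upper bound does not cover $k<k_0$ or $b=k$. In the latter case Theorem 1.1 still applies, but the algorithm uses one extra unit of degree. It remains open whether that unit can be saved, and what the corresponding trade-off is for vertex-connectivity.
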